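\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rect}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
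\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{The Limits of Rectangle Distances and Linear Sketches\\ for Multidimensional Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the total variation distance between two $k$-histograms can be seen on a union of $K$ disjoint rectangles. On the line, $k$ intervals see all of it. We show that in the plane, for $K=k^{1+1/\lambda}$ between $k\log^4k$ and $k^2$, the worst-case visible fraction is $\Theta(1/\lambda)$. It becomes $\Theta(1/\sqrt\lambda)$ if set differences of two such unions are allowed. The first loss persists for arbitrary fixed linear measurements: to recover every planar distribution within $C$ times its $\ell_1$-distance from the $k$-histograms, $k^{1+\Theta(1/C)}$ measurements are necessary and sufficient, for large constant $C$ and up to logarithmic factors. In dimension $d$, the loss is $\Theta(\lambda^{d-1})$ for mixtures of $k$ rectangles, and it lies between $\Omega(\lambda^{\lfloor d/2\rfloor})$ and $O(\lambda^{d-1})$ for histograms.
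\end{abstract}

\section{Introduction}

Many algorithms for learning a structured distribution $f$ begin by replacing the $\ell_1$-distance with a weaker one. They choose a family of test sets whose probabilities can be estimated from few samples, and they fit a hypothesis that agrees with the data on these sets~\cite{Yat85,DL01}. Suppose the test sets detect a constant fraction of the $\ell_1$-distance between any two members of the model. Then the method is \emph{robust}: its error is $O(\OPT)+\eps$, where $\OPT$ is the distance from $f$ to the model.

For univariate histograms the right test sets are unions of intervals. The set on which one $k$-histogram exceeds another consists of at most $k$ intervals, and this observation underlies the sample-optimal algorithms of~\cite{CDSS14,ADLS17}. Diakonikolas, Li and Schmidt~\cite{DLS18} brought the approach to $d$ dimensions, with axis-aligned rectangles in place of intervals. The resulting distances have since been used in distribution testing~\cite{DKP19,DKL23}.

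Rectangles, however, can cross. Two planar partitions with $k$ cells each may have a common refinement with $k^2$ cells, and no algorithm with nearly linear resources can afford $k^2$ rectangles.

\subsection{Our Results: What Few Rectangles Can See}

Let $\calH_k$ be the set of $k$-histogram distributions on $[m]^d$. Let $\calM_k\supseteq\calH_k$ be the set of mixtures of $k$ uniform distributions on possibly overlapping rectangles. We consider two families of test sets. The family $\rect_K$ consists of the unions of at most $K$ disjoint rectangles. The family $\A_K$, introduced in~\cite{DLS18}, consists of the differences $A\setminus B$ with $A,B\in\rect_K$.\footnote{The distance called $\A_K$ in~\cite{DKL23} is, up to a factor of $2$, our $\rect_K$-distance.} For a class $\calC$ and a family of sets $\mathcal T$, put
\[
\|w\|_{\mathcal T}=\sup_{S\in\mathcal T}|w(S)|,\qquad
\gap(\calC,\mathcal T)=\sup_{h\ne g\in\calC}\frac{\|h-g\|_1}{\|h-g\|_{\mathcal T}} .
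\]
Thus $\gap(\calH_k,\rect_k)=2$ on the line, and $\gap(\calH_k,\rect_{k^2})=2$ in every dimension. We ask what happens between $k$ and $k^2$:
\begin{center}
\emph{How many rectangles are needed to see a constant fraction of the distance between\\ two $k$-histograms? Would other linear statistics do better?}
\end{center}

Throughout, $d\ge2$ is fixed, $k$ is large, $m$ is a power of $2$ with $k^2\le m\le2^k$, and
\[
k\log^4k\le K\le k^2,\qquad \lambda=\frac{\log k}{\log(K/k)},\qquad\text{so that } K=k^{1+1/\lambda}.
\]
Our first result settles the first question in the plane.

\begin{theorem}[see Theorems~\ref{thm:gap-upper} and~\ref{thm:AK} and Corollary~\ref{cor:rect-lower}]\label{thm:intro-gap}
For $d=2$,
\[
\gap(\calH_k,\rect_K)=\Theta(\lambda)\qquad\text{and}\qquad\gap(\calH_k,\A_K)=\Theta(\sqrt\lambda).
\]
For every fixed $d$, we have $\Omega(\lambda^{\lfloor d/2\rfloor})\le\gap(\calH_k,\rect_K)\le\gap(\calM_k,\rect_K)=\Theta(\lambda^{d-1})$.
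\end{theorem}

So $k^{1.01}$ rectangles always see a constant fraction of the distance, whereas $k\polylog k$ rectangles in the plane may see only an $O(\log\log k/\log k)$ fraction.

For the second question we allow any linear statistics at all, such as range counts, wavelet coefficients, moments or random projections. A \emph{sketch with factor $C$} for $\calC$ is a matrix $\Phi$ together with a decoder that, for \emph{every} distribution $f$, maps the exact value $\Phi f$ to a hypothesis within $C\cdot\OPT_\calC(f)$ of $f$ in $\ell_1$. Here $\OPT_\calC(f)=\min_{h\in\calC}\|f-h\|_1$.

\begin{theorem}[informal, see Theorems~\ref{thm:sketch-upper} and~\ref{thm:lower}]\label{thm:intro-sketch}
There is a sketch for $\calM_k$, and hence for $\calH_k$, with $K\polylog m$ rows, factor $O(\lambda^{d-1})$ and a polynomial-time decoder. Conversely, once $\lambda$ exceeds a constant, every sketch with $K$ rows has factor $\Omega(\lambda^{d-1})$ for $\calM_k$ and $\Omega(\lambda^{\lfloor d/2\rfloor})$ for $\calH_k$.

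In particular, for every large constant $C$, the optimal number of rows for planar $k$-histograms is $k^{1+\Theta(1/C)}$, up to a $\polylog m$ factor.
\end{theorem}

We make three remarks. First, the polynomial overhead does not occur in the familiar models of compressed sensing. For sparse vectors, a constant factor in $\ell_1$ costs $\Theta(k\log(m/k))$ rows~\cite{CRT06,DIPW10}, and block or tree structure only lowers this number~\cite{IR13}. For $d=1$, the proof of our upper bound gives a constant factor with $k\polylog m$ rows. We know of no earlier lower bound for sketching multidimensional histograms beyond the one for sparse vectors.

Second, our results bear on the analysis in~\cite{DLS18}. Section~3.4 of that paper states that $\|h-g\|_1=2\|h-g\|_{\A_k}$ for all $k$-histograms. By Theorem~\ref{thm:intro-gap}, this fails by an unbounded factor. Moreover, the proof of their main $\ell_1$ theorem uses the accuracy of the sample only on unions of $\wt O(k)$ disjoint rectangles. Corollary~\ref{cor:rect-lower} shows that such accuracy cannot imply a constant factor, whatever the algorithm. The step that fails is the conversion to hierarchical histograms in their Section~2.2. It produces products of dyadic intervals of unequal lengths, which can cross and therefore do not form a tree. We do not rule out learners that use the sample in other ways. For instance, Yatracos' inefficient estimator achieves factor $3$ from $\wt O(k/\eps^2)$ samples~\cite{Yat85,DL01}.

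Third, we do not determine the exponent of $\lambda$ for histograms when $d\ge3$. Our lower bounds also do not cover randomized sketches that need only succeed with high probability on each fixed $f$.

\subsection{Our Techniques and Comparison to Prior Work}

The main work is in the lower bounds. We take a product $\mu$ of random Cantor measures and truncate its martingale expansion at total depth $n=\Theta(\lambda)$. This is Smolyak's sparse-grid projection~\cite{Smo63}, and the growth of the norm of such projections is classical~\cite{DTU18}. The truncation $u$ has norm $\Omega(n^{d-1})$, while $\mu$ has norm $1$. The discarded part is spread over so many directions that $K$ fixed measurements barely distinguish $u$ from $\mu$. The key observation is that, in the plane, $u$ is the difference of just \emph{two} histograms with few pieces. We then apply the null space argument of~\cite{CDD09,BDP14}. In higher dimensions we multiply planar examples. A product of two differences has four terms, so a further construction is needed to bring it back to two histograms.

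The upper bounds split a function along range trees of large degree~\cite{BM80} into $O(\lambda^{d-1})$ univariate problems. We solve each one by a simple variant of the interval-distance fitting of~\cite{CDSS14,ADLS17}. To keep $m$ out of the approximation factor we use the data-dependent grid of~\cite{DLS18}. The Haar sparsity of histograms, which we use to build the measurements, is standard. Earlier histogram sketches, such as~\cite{GGI02} on the line and~\cite{TGIK02} in $\ell_2$, are randomized. It was noted in~\cite{DLS18} that wavelet methods had not handled the $\ell_1$ problem, and Theorem~\ref{thm:intro-sketch} identifies an obstacle.

The bounds for $\A_K$ need different arguments, because a set difference is a product of two indicators. Here the upper bound comes from Khintchine's inequality. The lower bound uses the fact, familiar from Klee's measure problem~\cite{OY91}, that rectangles look like stripes away from their corners.

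\section{Preliminaries}

Implied constants depend only on $d$. For a function $w$ and a set $S$, we write $w(S)$ for the total mass of $w$ on $S$, and $|S|$ for the volume of $S$.

\subsection{Histograms and Grids}

A function \emph{has $t$ pieces} if it is constant on each cell of a partition of the domain into at most $t$ rectangles. Thus $\calH_k$ consists of the distributions with $k$ pieces. A \emph{$t$-sum} is a real linear combination of at most $t$ indicators of rectangles. A \emph{grid} is a product of partitions of the axes into intervals. The grid \emph{generated} by a $t$-sum cuts each axis at the endpoints of its rectangles, so it has at most $2t+1$ intervals per axis.

\subsection{Rectangle Distances}

\begin{fact}\label{fact:basic}
Let $c$ be a positive integer. Then $\|w\|_{\rect_{cK}}\le c\|w\|_{\rect_K}$. If each of $\calP,\calQ$ is a family of at most $cK$ disjoint rectangles and $a_R,a'_S\in\{0,\pm1\}$, then
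\[
\Big|\sum_{R\in\calP,\,S\in\calQ}a_Ra'_S\,w(R\cap S)\Big|\le8c^2\|w\|_{\A_K}.
\]
\end{fact}
\begin{proof}
Split each family into $c$ groups of size at most $K$. For the second claim, also split by sign and use $w(A\cap B)=w(A)-w(A\setminus B)$.
\end{proof}

A \emph{flattening} along one axis averages a function in that coordinate over each interval of a partition of the axis.

\begin{lemma}\label{lem:flatten}
Every flattening $E$ satisfies $\|Ew\|_{\rect_K}\le\|w\|_{\rect_K}$.
\end{lemma}
\begin{proof}
Pick a uniformly random point in each interval. Let $\pi$ be the map that replaces the relevant coordinate by the point picked in its interval. This map is monotone in that coordinate, so $S\in\rect_K$ implies $\pi^{-1}(S)\in\rect_K$. Since $E$ is self-adjoint and $E\one_S=\E\,\one_{\pi^{-1}(S)}$, we get $(Ew)(S)=\E\,w(\pi^{-1}(S))$.
\end{proof}

\section{Recovering Histograms from Rectangles}\label{sec:upper}

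\subsection{Splitting a Function into Levels}

Fix a grid $\calG$ with at most $k^c$ intervals per axis, where $c=O(1)$. Put $b=\lceil k^{1/(d\lambda)}\rceil$ and $L=\lceil cd\lambda\rceil$. Then $b^L\ge k^c$ and $kb^{d-1}=O(K)$. On each of the first $d-1$ axes, choose nested interval partitions of levels $0,\dots,L$. Level $0$ is the whole axis, level $L$ is the partition in $\calG$, and each interval has at most $b$ children.

Let $E^{(j)}_\ell$ be the flattening along axis $j$ at level $\ell$, with $E^{(j)}_{-1}=0$. For $\ell\in\{0,\dots,L\}^{d-1}$ define
\[
\Delta_\ell=\prod_{j=1}^{d-1}\big(E^{(j)}_{\ell_j}-E^{(j)}_{\ell_j-1}\big).
\]
Let $w$ be constant on the cells of $\calG$. Then $w=\sum_\ell\Delta_\ell w$. Moreover, $\Delta_\ell w$ is constant on each cell $I_1\times\dots\times I_d$, where $I_j$ has level $\ell_j$ for $j<d$ and $I_d$ is an interval of $\calG$. We list these cells lexicographically, with the last coordinate changing fastest. A \emph{run} is a set of consecutive cells. We write $\|z\|_{(t)}$ for the maximum of $|z(S)|$ over unions $S$ of at most $t$ runs.

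\begin{lemma}\label{lem:levels}
Let $w$ be constant on the cells of $\calG$.
\begin{enumerate}
\item[(i)] If $t=O(K)$, then $\|\Delta_\ell w\|_{(t)}=O(\|w\|_{\rect_K})$.
\item[(ii)] If $w$ is an $O(k)$-sum of rectangles aligned with $\calG$, then the list splits into $O(K)$ runs on each of which $\Delta_\ell w$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
A run is a disjoint union of at most $2d-1$ rectangles, and $\Delta_\ell$ is a signed sum of at most $2^{d-1}$ products of flattenings. So (i) follows from Fact~\ref{fact:basic} and Lemma~\ref{lem:flatten}.

For (ii), let $I$ be an interval and let $\ell_j\ge1$. The function $(E^{(j)}_{\ell_j}-E^{(j)}_{\ell_j-1})\one_I$ vanishes on each interval of level $\ell_j-1$ that $I$ contains or misses. It is therefore supported on at most $2b$ intervals of level $\ell_j$, and the same is trivially true if $\ell_j=0$. Hence $\Delta_\ell$ maps the indicator of an aligned rectangle to a linear combination of at most $(2b)^{d-1}$ indicators of runs. In total there are $O(kb^{d-1})=O(K)$ jumps.
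\end{proof}

\begin{theorem}\label{thm:gap-upper}
Every $O(k)$-sum $w$ satisfies $\|w\|_1=O(\lambda^{d-1})\|w\|_{\rect_K}$. In particular, $\gap(\calM_k,\rect_K)=O(\lambda^{d-1})$.
\end{theorem}
\begin{proof}
Use the grid generated by $w$. By Lemma~\ref{lem:levels}, for some $t=O(K)$ we have $\|\Delta_\ell w\|_1\le2\|\Delta_\ell w\|_{(t)}=O(\|w\|_{\rect_K})$. Now sum over the $(L+1)^{d-1}$ values of $\ell$.
\end{proof}

\subsection{The Level-by-Level Fitting Algorithm}

We next make this bound algorithmic. The univariate step is the following lemma, which we prove in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:fit}
There is a polynomial-time algorithm \textsc{Fit} that takes a function $z$ on a list of cells and an integer $t$, and outputs a function $w$ with the following property. For every $w^*$ that is constant on each of at most $t$ runs covering the list, $\|w-w^*\|_1\le24\|z-w^*\|_{(t)}$.
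\end{lemma}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Function{LevelFit}{$\fhat,k,K$}
\State Let $\calG$ be the grid generated by $\fhat$, and define the operators $\Delta_\ell$ from $\calG$.
\State Let $t=O(K)$ be the bound of Lemma~\ref{lem:levels}(ii) for $3^dk$-sums.
\State \textbf{return} $\hhat=\sum_\ell\textsc{Fit}(\Delta_\ell\fhat,t)$
\EndFunction
\end{algorithmic}
\caption{From an approximation on rectangles to an approximation in $\ell_1$}
\end{algorithm}

\begin{lemma}\label{lem:levelfit}
Let $\fhat$ be a $k^{O(1)}$-sum. Then \textsc{LevelFit} uses $\poly(k)$ arithmetic operations, and for every $k$-sum $h$,
\[
\|\hhat-h\|_1=O(\lambda^{d-1})\,\|\fhat-h\|_{\rect_K}.
\]
\end{lemma}
\begin{proof}
The grid has $\poly(k)$ cells, which gives the running time. Let $\eta=\|\fhat-h\|_{\rect_K}$, and let $E$ flatten along all $d$ axes of $\calG$. Then $E\fhat=\fhat$, so Lemma~\ref{lem:flatten} gives $\|\fhat-Eh\|_{\rect_K}\le\eta$. It follows that $\|h-Eh\|_{\rect_K}\le2\eta$.

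The function $Eh$ is a $3^dk$-sum of aligned rectangles. Theorem~\ref{thm:gap-upper} therefore gives $\|h-Eh\|_1=O(\lambda^{d-1})\eta$. By Lemmas~\ref{lem:levels} and~\ref{lem:fit}, each $\textsc{Fit}(\Delta_\ell\fhat,t)$ is within $O(\eta)$ of $\Delta_\ell Eh$ in $\ell_1$. Summing over $\ell$ gives $\|\hhat-Eh\|_1=O(\lambda^{d-1})\eta$.
\end{proof}

\subsection{From Linear Measurements to Rectangles}

We use one result from compressed sensing.

\begin{theorem}[\cite{GSTV07}]\label{thm:hhs}
For all $q,N$ there are a matrix $\Psi$ with $q\polylog N$ rows and a $\poly(q,\log N)$-time algorithm such that, for every $x\in\R^N$, the algorithm maps $\Psi x$ to an $O(q)$-sparse vector $\widehat x$ satisfying $\|\widehat x-x\|_2\le q^{-1/2}\|x-x'\|_1$ for all $q$-sparse $x'$.
\end{theorem}

\begin{lemma}\label{lem:haar}
Let $0<\eta\le1$. For some $s=K\eta^{-2}\polylog m$, there is a matrix $\Phi$ with at most $s$ rows such that, for every $f$, one can compute from $\Phi f$ in time $\poly(s)$ an $s$-sum $\fhat$ satisfying $\|\fhat-f\|_{\rect_K}\le\eta\|f-h\|_1$ for all $k$-sums $h$.
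\end{lemma}
\begin{proof}
Take the tensor Haar basis, scaled to have values in $\{0,\pm1\}$. Group its elements $\psi$ by their $d$ scales into $\Lambda=(1+\log_2m)^d$ groups. Within a group the supports are disjoint, and the indicator of a rectangle is orthogonal to all but at most $2^d$ elements.

For each group, measure the vector $x=(\ip f\psi)_\psi$ by Theorem~\ref{thm:hhs} with $q=\lceil2^dK\Lambda^2/\eta^2\rceil$. The corresponding vector of $h$ is $q$-sparse and is within $\|f-h\|_1$ of $x$ in $\ell_1$. Hence $\|\widehat x-x\|_2\le q^{-1/2}\|f-h\|_1$.

Put $\fhat=\sum_\psi\widehat x_\psi\psi/\|\psi\|_2^2$, which is an $O(\Lambda q)$-sum. For $S\in\rect_K$, the numbers $\ip{\one_S}\psi/\|\psi\|_2^2$ lie in $[-1,1]$, and at most $2^dK$ of them are nonzero in each group. By Cauchy--Schwarz,
\[
|(\fhat-f)(S)|\le\Lambda\sqrt{2^dK/q}\;\|f-h\|_1\le\eta\|f-h\|_1.\qedhere
\]
\end{proof}

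\begin{theorem}\label{thm:sketch-upper}
There is a sketch for $\calM_k$ with $K\polylog m$ rows and factor $O(\lambda^{d-1})$. Its decoder outputs a distribution after $\poly(k)$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $h\in\calM_k$ be closest to $f$. Lemma~\ref{lem:haar} with $\eta=1$ gives $\fhat$ with $\|\fhat-h\|_{\rect_K}\le2\|f-h\|_1$. Since $\log_2m\le k$, this is a $k^{O(1)}$-sum, and Lemma~\ref{lem:levelfit} applies. Finally, replace $\hhat$ by its normalized positive part, or by any distribution if that part vanishes. This at most doubles the distance to $f$.
\end{proof}

\section{Lower Bounds for Arbitrary Linear Measurements}\label{sec:lower}

In this section $\lambda$ exceeds a sufficiently large constant, and $(\calC,\kappa)$ denotes either $(\calM_k,d-1)$ or $(\calH_k,\lfloor d/2\rfloor)$. We prove the following.

\begin{theorem}\label{thm:lower}
For every matrix $\Phi$ with at most $K$ rows there are distributions $f_1,f_2$ supported on $[k^2]^d$ and a number $\theta>0$ such that
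\[
\Phi f_1=\Phi f_2,\qquad\OPT_\calC(f_1),\ \OPT_\calC(f_2)\le\theta,\qquad\|f_1-f_2\|_1=\Omega(\lambda^\kappa)\,\theta .
\]
If $\calC=\calM_k$ or $d=2$, then in addition $\theta\ge2^{-\lambda}$.
\end{theorem}

Every decoder errs by at least $\|f_1-f_2\|_1/2$ on one of the two distributions. Its factor is therefore $\Omega(\lambda^\kappa)$, even if it is allowed an additive error $\theta$. In the plane, the bound for a constant factor thus holds already at a constant additive error.

Our examples live on a box in the corner of $[m]^d$ with sides at most $k^2$. We extend them by zero, which adds at most $d$ pieces. We identify the box with a grid on $[0,1]^d$, and all norms and inner products below use Lebesgue measure. The following fact, proved in Appendix~\ref{app:omitted}, will supply the parameters.

\begin{fact}\label{fact:param}
Let $a\ge1$ and $\lambda\ge4$, and let $\gamma\le\lambda/(3a+2)$ be a positive integer. There is an even integer $b\ge\lambda^a$ with $\lambda^ab^\gamma\le k$ and $b^{\gamma+1}\ge\lambda^aK$.
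\end{fact}

\subsection{Hiding a Function from Fixed Measurements}

For a random function $v$ on a fixed grid, define
\[
\sigma(v)=\sup_{\|\varphi\|_2=1}\big(\E\ip\varphi v^2\big)^{1/2}.
\]
This quantity satisfies the triangle inequality. Its square is the norm of the second-moment operator of $v$, so $\sigma(v\otimes v')=\sigma(v)\sigma(v')$ when $v$ and $v'$ are independent.

\begin{lemma}\label{lem:hide}
Let $H,G,\rho,v$ be random grid functions with $H-G=\rho+v$ and $\sigma(v)^2\le1/(K+1)$. Suppose that, in every outcome, $H$ and $G$ are nonnegative multiples of members of $\calC$, $\|\rho\|_1\le c$, and $\|H-G\|_1\ge N>c+1$. Then for every $\Phi$ with at most $K$ rows there are distributions $f_1,f_2$ and a number $0<Z\le\max\|H\|_1+c+1$ such that
\[
\Phi f_1=\Phi f_2,\qquad\OPT_\calC(f_i)\le\frac{2(c+1)}Z,\qquad\|f_1-f_2\|_1\ge\frac{N-c-1}Z .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the constant function and the rows of $\Phi$, restricted to the box. Summing over an orthonormal basis of this span gives $\E\|\Pi v\|_2^2\le1$. Fix an outcome with $\|\Pi v\|_1\le\|\Pi v\|_2\le1$.

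Write $\rho+\Pi v=e_+-e_-$ in positive and negative parts, so that $\|e_+\|_1+\|e_-\|_1\le c+1$. The nonnegative functions $H+e_-$ and $G+e_+$ differ by $v-\Pi v$. They therefore have the same image under $\Phi$ and the same mass $Z$, and their distance is at least $N-c-1$. Divide both by $Z$. Each result is a mixture of a member of $\calC$ with another distribution, and the latter has weight at most $(c+1)/Z$.
\end{proof}

\subsection{Warm-up: Mixtures and Planar Histograms}\label{sec:warmup}

\paragraph{Random Cantor Sets}
Fix integers $n\ge d$ and $b,T\ge2$. Let $X_0=[0,1]$. To obtain $X_i$, divide each of the $b^{i-1}$ intervals of $X_{i-1}$ into $b$ equal \emph{blocks of generation $i$}. Divide each block into $T$ equal parts and keep one of them, uniformly and independently. Then $X_i$ consists of $b^i$ intervals and has measure $T^{-i}$. Put
\[
\alpha_i=T^i\one_{X_i},\qquad\delta_0=\alpha_0,\qquad\delta_i=\alpha_i-\alpha_{i-1}\quad(1\le i\le n).
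\]
These functions live on a grid of side $(Tb)^n$. The $\alpha_i$ are probability densities and form a martingale, so $\E\alpha_i\equiv1$.

\begin{lemma}\label{lem:sigma}
$\sigma(\delta_i)^2\le b^{-i}$.
\end{lemma}
\begin{proof}
The case $i=0$ is Cauchy--Schwarz. For $i\ge1$, condition on $X_{i-1}$. Then $\ip\varphi{\alpha_i}$ is a sum of independent terms, one for each block $I$. Each term is $b^{-i}$ times the average of $\varphi$ over the part kept. The conditional mean of the sum is $\ip\varphi{\alpha_{i-1}}$. By Jensen's inequality, its conditional variance is at most
\[
b^{-2i}\sum_I\frac1{|I|}\int_I\varphi^2=b^{-i}\ip{\varphi^2}{\alpha_{i-1}}.
\]
Taking expectations gives $b^{-i}\|\varphi\|_2^2$.
\end{proof}

Take an independent copy of the construction on each axis. For $\mathbf i\in\{0,\dots,n\}^d$ write $|\mathbf i|=\sum_ji_j$ and $\delta_{\mathbf i}=\delta_{i_1}\otimes\dots\otimes\delta_{i_d}$. Define
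\[
\mu=\sum_{\mathbf i}\delta_{\mathbf i}=\alpha_n\otimes\dots\otimes\alpha_n,\qquad u=\sum_{|\mathbf i|\le n}\delta_{\mathbf i},\qquad v=u-\mu=-\sum_{|\mathbf i|>n}\delta_{\mathbf i}.
\]

\begin{lemma}\label{lem:smolyak}
We have $\|\mu\|_1=1$, \ $\sigma(v)\le(n+1)^db^{-(n+1)/2}$, and $\|u\|_1\ge2^{-d}\binom n{d-1}$.
\end{lemma}
\begin{proof}
The first claim is clear, and the second follows from Lemma~\ref{lem:sigma}. For the third, fix $\mathbf p\ge0$ with $|\mathbf p|=n-d+1$. Consider the points whose $j$-th coordinate lies in $X_{p_j}\setminus X_{p_j+1}$ for every $j$. They form a set of measure $T^{-|\mathbf p|}(1-1/T)^d$. On this set $\mu=0$, and $\delta_{\mathbf i}=0$ unless $i_j\le p_j+1$ for all $j$. The only surviving term of $v$ is thus $\mathbf i=\mathbf p+(1,\dots,1)$, which gives $|u|=T^{|\mathbf p|}$. So the set contributes at least $2^{-d}$ to $\|u\|_1$. There are $\binom n{d-1}$ such sets, and they are disjoint.
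\end{proof}

\paragraph{Two Histograms Suffice in the Plane}
Let $d=2$, and write $Y_j$ and $\beta_j=T^j\one_{Y_j}$ for the copy on the second axis. Summing over the second index gives $u(x,y)=\sum_{i=0}^n\delta_i(x)\beta_{n-i}(y)$. The endpoints of $X_1,\dots,X_i$ cut $[0,1]$ into at most $4b^i$ intervals, so the next lemma applies with $\xi_i=\delta_i$.

\begin{lemma}\label{lem:two}
Suppose that, for each $i\le n$, the functions $\xi_0,\dots,\xi_i$ are constant on the intervals of a common partition of size at most $4b^i$. Then $\sum_{i=0}^n\xi_i(x)\beta_{n-i}(y)=P-Q$, where
\[
P=\sum_{i=0}^nT^{n-i}\xi_i(x),\qquad Q=\sum_{i=0}^nT^{n-i}\xi_i(x)\,\one[y\notin Y_{n-i}].
\]
The function $P$ has $O(b^n)$ pieces. The function $Q$ vanishes when $y\in Y_n$ and has $O(nb^n)$ pieces.
\end{lemma}
\begin{proof}
Only the last count needs proof. For $q<n$, the set $Y_q\setminus Y_{q+1}$ is a union of at most $2b^{q+1}$ intervals. On the corresponding strips, $Q$ involves only $\xi_0,\dots,\xi_{n-q-1}$, so it has $4b^{n-q-1}$ pieces per strip. This gives $8b^n$ pieces for each $q$. The set $Y_n$ contributes $b^n$ further strips.
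\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} when $\calC=\calM_k$ or $d=2$]
Let $T=2$, let $a$ be a large constant, and put $n=\lfloor\lambda/(3a+2)\rfloor$. Take $b$ from Fact~\ref{fact:param} with $\gamma=n$. The grid has side $(2b)^n\le k^2$. By Lemma~\ref{lem:smolyak}, $\sigma(v)^2\le(n+1)^{2d}/(\lambda^aK)\le1/(K+1)$.

We now write $u=H-G$. For mixtures, expand each $\delta_{\mathbf i}$ into at most $2^d$ signed products of $\alpha$'s. Each product is a mixture of at most $b^n$ uniform distributions on rectangles. Let $H$ collect the positive terms and $G$ the negative ones. Each uses at most $(2n+2)^db^n\le k$ rectangles and has mass at most $(2n+2)^d$. For planar histograms, take $P$ and $Q$ from Lemma~\ref{lem:two}. Both are bounded by $(n+1)2^n$, and adding this constant to them gives nonnegative $H$ and $G$ with $O(nb^n)\le k-d$ pieces.

Apply Lemma~\ref{lem:hide} with $\rho=\mu$, $c=1$ and $N=2^{-d}\binom n{d-1}=\Omega(\lambda^{d-1})$. Put $\theta=4/Z$. In both cases $Z\le2^\lambda$, so $\theta\ge2^{-\lambda}$.
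\end{proof}

\subsection{Histograms in Higher Dimensions via Products}

Let $r=\lfloor d/2\rfloor$. We work in $2r$ coordinates, and if $d$ is odd we make all functions constant in the last one. The product of $r$ planar functions $u$ has norm $\Omega(n^r)$, but it has two defects. First, its expansion contains terms such as $\mu\otimes v$, which are large and easy to see. We repair this by subtracting from each $u$ an empirical sample of its $\mu$. Second, the product must be written as a difference of only two histograms. The sample raises the number of pieces that we may spend, and we use this slack to merge terms.

\paragraph{The Planar Factors}
Let $T=n^{r+1}$, and let $\tau\ge\max\{T,(n+1)^4\}$ be an integer. For $j=1,\dots,r$ put
\[
b_j=\tau^{2\cdot8^{j-1}},\qquad s_j=b_j^{\,n+1/2},\qquad k_j=\prod_{i\le j}s_i,\qquad B_j=\prod_{i\le j}b_i^2,
\]
with $k_0=B_0=1$. Since $n\le\tau$ and $1+\frac47(8^{j-1}-1)\le8^{j-1}$, we have
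\begin{equation}\label{eq:slack}
nB_{j-1}\le b_j^{1/2}.
\end{equation}

Independently for each $j$, let $u_j=\mu_j+v_j$ be the planar construction with parameters $(n,b_j,T)$. Draw $s_j$ independent grid cells from $\mu_j$, and let $e_j$ be the average of the uniform densities on these cells. Put
\[
\rho_j=\mu_j-e_j,\qquad W_j=u_j-e_j=\rho_j+v_j .
\]
Given $\mu_j$, the variable $\ip\varphi{\rho_j}$ has mean zero and variance at most $\ip{\varphi^2}{\mu_j}/s_j$. Together with Lemma~\ref{lem:smolyak} and $b_j\ge\tau^2$, this gives
\begin{equation}\label{eq:factors}
\sigma(\rho_j)\le s_j^{-1/2},\qquad\sigma(v_j)\le\frac{(n+1)^2}{\sqrt\tau}\,s_j^{-1/2},\qquad\frac n4-1\le\|W_j\|_1\le2n+3 .
\end{equation}

We also need a version of $W_j$ with few pieces. Drop the index $j$, and write $u=P-Q$ as in Lemma~\ref{lem:two}. Let $\wt u$ be zero on $\bigcup_{p=1}^nX_p\times Y_{n+1-p}$ and equal to $u$ elsewhere. Put $\wt W=\wt u-e$.

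\begin{lemma}\label{lem:trunc}
We have $\|\wt W\|_1\le2n+3$ and $\|W-\wt W\|_1\le n(n+1)/T$. The functions $Q$, $e$ and $\wt W$ are constant on the cells of a common partition into $O(nb^{n+2})$ rectangles.
\end{lemma}
\begin{proof}
We have $\|\wt u\|_1\le\|u\|_1\le2(n+1)$. The removed set has measure at most $nT^{-n-1}$, and $|u|\le(n+1)T^n$. This proves the two norm bounds.

Let $y\in Y_q\setminus Y_{q+1}$ with $q<n$. Then $e=0$, and $Q$ and $\wt u$ depend on $x$ only through membership in the sets $X_i$ with $i\le\min\{n,n+1-q\}$. This gives $O(b^{q+1})$ strips with $O(b^{n+1-q})$ pieces each. On each of the $b^n$ strips with $y\in Y_n$, we have $Q=0$, and $\wt u$ depends only on membership in $X_1$. Each sampled cell spans the height of one such strip, so $e$ adds at most $2s\le2b^{n+1}$ pieces.
\end{proof}

\paragraph{Merging the Product into Two Histograms}
Let $\wt U_j=\wt W_1\otimes\dots\otimes\wt W_j$.

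\begin{lemma}\label{lem:merge}
For $0\le j\le r$ there are grid functions $h_j,g_j$ on $[0,1]^{2j}$ such that
\begin{enumerate}
\item[(i)] each of $h_j$ and $g_j$ has $O(k_j)$ pieces;
\item[(ii)] $g_j$ and $\wt U_j$ are constant on the cells of a common partition into $O(k_jB_j)$ rectangles;
\item[(iii)] $\|h_j-g_j-\wt U_j\|_1=O(n^{j+1}/T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0$ take the scalars $h_0=\wt U_0=1$ and $g_0=0$. For the inductive step, write $h,g,\wt U$ for the functions with index $j-1$. Drop the index from the $j$-th planar factor, and call its coordinates $(x,y)$. The function $P$ takes a single value $M_0$ on $\{x\in X_n\}$, and $|M_0|\le(n+1)T^n$. Put $M=M_0-e$, so that $M=M_0$ outside $X_n\times Y_n$. Define
\[
g_j=g\otimes M+\wt U\otimes Q,\qquad
h_j=\begin{cases}h\otimes M&\text{if }x\in X_n,\\ g\otimes M+\wt U\otimes P&\text{if }x\notin X_n.\end{cases}
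\]

(i) On each of the sets $\{x\in X_n\}$ and $\{y\in Y_n\}$, the function $M$ has $b^n+2s\le3s$ pieces. We have $h_j=h\otimes M$ on the first set and $g_j=g\otimes M$ on the second. Each of these costs $O(k_{j-1}s)=O(k_j)$ pieces. On the respective complements $M$ is constant. There we use the product of the partition from (ii) with the pieces of $P$ or $Q$ counted in Lemma~\ref{lem:two}. This costs $O(k_{j-1}B_{j-1}nb^n)$ pieces, which is $O(k_j)$ by~\eqref{eq:slack}.

(ii) Take the product of the previous partition with the one from Lemma~\ref{lem:trunc}. Its size is $O(k_{j-1}B_{j-1}nb^{n+2})=O(k_jB_{j-1}nb^{3/2})$, which is $O(k_jB_j)$ because $n\le b^{1/2}$.

(iii) If $x\notin X_n$, then $W=P-Q$. If $x\in X_n$, then $W=M-Q$. Therefore
\[
h_j-g_j=\wt U\otimes W+(h-g-\wt U)\otimes\big(M\,\one[x\in X_n]\big).
\]
The last factor has $\ell_1$-norm at most $|M_0|T^{-n}+1\le n+2$. By Lemma~\ref{lem:trunc},
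\[
\|h_j-g_j-\wt U_j\|_1\le(2n+3)^{j-1}\frac{n(n+1)}T+(n+2)\|h-g-\wt U\|_1=O(n^{j+1}/T).\qedhere
\]
\end{proof}

\paragraph{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\calC=\calH_k$]
We have $k_r=\tau^\gamma$ with $\gamma=(2n+1)(8^r-1)/7$. Let $a$ be a large constant, and take the largest $n$ with $\gamma\le\lambda/(3a+2)$. Then $n=\Theta(\lambda)$. Let $\tau$ be the integer given by Fact~\ref{fact:param}. It satisfies $\tau\ge\max\{T,(n+1)^4\}$, and every grid side is $(Tb_j)^n\le b_j^{2n}\le k^2$.

Expand $U=W_1\otimes\dots\otimes W_r$ as $\rho_1\otimes\dots\otimes\rho_r+v$. Each of the $2^r-1$ terms of $v$ contains at least one factor $v_j$. By~\eqref{eq:factors} and independence,
\[
\sigma(v)^2\le\frac{4^r(n+1)^4}{\tau^{\gamma+1}}\le\frac{4^r(n+1)^4}{\lambda^aK}\le\frac1{K+1}.
\]
By Lemmas~\ref{lem:trunc} and~\ref{lem:merge}, $\|h_r-g_r-U\|_1=O(n^{r+1}/T)=O(1)$. Since $\|\rho_j\|_1\le2$, it follows that $h_r-g_r=\rho+v$ with $\|\rho\|_1=O(1)$. Also $\|h_r-g_r\|_1\ge(n/4-1)^r-O(1)=\Omega(\lambda^r)$.

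Both $h_r$ and $g_r$ have $O(\tau^\gamma)\le k-d$ pieces. Add a common constant to make them nonnegative, and apply Lemma~\ref{lem:hide}.
\end{proof}

The lower bounds for rectangles follow by applying the theorem to our own sketch.

\begin{corollary}\label{cor:rect-lower}
There are distributions $f_1,f_2$ and a number $\theta>0$ such that
\[
\|f_1-f_2\|_{\rect_K}\le\frac kK\,\theta,\qquad\OPT_\calC(f_i)\le\theta,\qquad\|f_1-f_2\|_1=\Omega(\lambda^\kappa)\,\theta,
\]
with $\theta\ge2^{-\lambda}$ if $\calC=\calM_k$ or $d=2$. Consequently, $\gap(\calC,\rect_K)=\Omega(\lambda^\kappa)$.
\end{corollary}
\begin{proof}
Let $m_0$ be the least power of $2$ that is at least $k^2$. Let $\Phi$ restrict a function to $[m_0]^d$ and then apply the matrix of Lemma~\ref{lem:haar} with $\eta=k/(2K)$. Since $K/k\ge\log^4k$, the number of rows is at most $k^{1+1/\lambda'}$ for some $\lambda'\le\lambda$ with $\lambda'=\Omega(\lambda)$. Apply Theorem~\ref{thm:lower} with $\lambda'$. The two distributions yield the same $\fhat$, so $\|f_1-f_2\|_{\rect_K}\le2\eta\theta$.

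Now let $h_i\in\calC$ be closest to $f_i$. Then $\|h_1-h_2\|_{\rect_K}\le3\theta$, while $\|h_1-h_2\|_1\ge\|f_1-f_2\|_1-2\theta$.
\end{proof}

For bounded $\lambda$ the lower bounds on the gap are trivial, since every gap is at least $1$. This proves Theorem~\ref{thm:intro-sketch} and the statements about $\rect_K$ in Theorem~\ref{thm:intro-gap}. We treat $\A_K$ in Appendix~\ref{app:AK}.

Corollary~\ref{cor:rect-lower} also justifies the second remark of the introduction. An empirical distribution that is $\theta$-close to $f_1$ in $\rect_K$-distance is $2\theta$-close to $f_2$. If such closeness alone implied an error of $O(\OPT+\theta)$, then one hypothesis would be $O(\theta)$-close to both $f_1$ and $f_2$. This is impossible when $K=k\polylog k$.

\appendix

\section{Omitted Proofs from Sections~\ref{sec:upper} and~\ref{sec:lower}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:fit}}

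Define the \emph{deviation} of a run $I$ to be the maximum of $\big|z(J)-z(I)|J|/|I|\big|$ over runs $J\subseteq I$. The algorithm uses dynamic programming to find a partition into at most $5t$ runs whose largest deviation is smallest. It outputs the function $w$ obtained by averaging $z$ over each run.

Fix $w^*$, and put $y=z-w^*$ and $\eta=\|y\|_{(t)}$. We first exhibit a partition with deviations at most $2\eta/t$. Scan each run of $w^*$ from left to right. Extend the current run as long as all of its subruns $J$ satisfy $|y(J)|\le\eta/t$. When the next cell would violate this condition, close the current run, make that cell a run by itself, and start afresh.

The violating subruns are disjoint. By the definition of $\eta$, fewer than $t$ of them have each sign. So we create at most $t+2\cdot2t=5t$ runs. A single cell has deviation zero. On any other run $w^*$ is constant, so $z$ and $y$ have the same deviation, which is at most $2\eta/t$.

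Hence the algorithm's partition also has deviations at most $2\eta/t$. Its common refinement with the runs of $w^*$ has at most $6t$ runs $J$, and
\[
\|w-w^*\|_1=\sum_J|w(J)-w^*(J)|\le\sum_J|w(J)-z(J)|+\sum_J|y(J)|\le12\eta+12\eta .
\]
This proves the lemma.\qed

\subsection{Proof of Fact~\ref{fact:param}}

Let $A=\lambda^a$ and $x=(k/A)^{1/\gamma}$. Since $K/k\ge\lambda\ge4$, we have $k^{1/\gamma}\ge(K/k)^{3a+2}\ge4A^3K/k$. Therefore $x\ge4A^2K/k\ge4\gamma$. Let $b$ be the largest even integer not exceeding $x$. Then $Ab^\gamma\le k$ and $b\ge x/2\ge2A^2K/k$. By Bernoulli's inequality, $b^\gamma\ge x^\gamma(1-2\gamma/x)\ge k/(2A)$. Multiplying the last two bounds gives $b^{\gamma+1}\ge AK$.\qed

\section{Histograms in $\A_K$-Distance}\label{app:AK}

Set differences are more powerful than unions, but they also lose an unbounded factor.

\begin{theorem}\label{thm:AK}
For $d=2$, we have $\gap(\calH_k,\A_K)=\Theta(\sqrt\lambda)$. In every dimension, $\gap(\calH_k,\A_k)\le16\lceil\log_2(2k)\rceil$.
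\end{theorem}

\subsection{The Upper Bound in the Plane}

Let $w=h-g$ with $h,g\in\calH_k$. Put $b=\lceil k^{1/(4\lambda)}\rceil$ and $L=\lceil8\lambda\rceil$. On each axis of the grid generated by $w$, build a tree of intervals with depth $L$ and degree at most $b$. The \emph{level} of a tree interval is the first level at which it occurs. Every side of a piece of $h$ or $g$ is a disjoint union of at most $2bL$ tree intervals. Cutting accordingly, we get a partition $\calP$ for $h$ and a partition $\calQ$ for $g$ into products $R=I_R\times J_R$ of tree intervals. Since $\lambda\le\log k\le k^{1/(4\lambda)}$, both have size $O(kb^2L^2)=O(K)$.

We have $\|w\|_1=\sum_{R\in\calP,S\in\calQ}|w(R\cap S)|$. Any two intersecting cells are either nested or cross.

\paragraph{Nested Pairs}
There are at most $|\calP|+|\calQ|$ nested pairs, and their intersections are disjoint rectangles. They contribute $O(\|w\|_{\rect_K})=O(\|w\|_{\A_K})$.

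\paragraph{Crossing Pairs}
Write $R\dashv S$ if $I_S\subsetneq I_R$ and $J_R\subsetneq J_S$. By symmetry it suffices to bound the contribution of the pairs with $R\in\calP$, $S\in\calQ$ and $R\dashv S$. Note that $R\dashv S$ and $S'\dashv R$ cannot both hold with $S,S'\in\calQ$, because then the distinct cells $S$ and $S'$ would intersect.

Group the pairs by $(I,J)=(I_R,J_S)$. Within a group, every $R$ crosses every $S$, and $|R\cap S|=|J_R|\,|I_S|$ is a product weight. For independent random variables $F$ and $F'$,
\[
\E|F-F'|\le2\,\E|F-\E F'|+\E|F'-\E F| .
\]
Applying this to the values of $h$ and $g$ in a group gives
\begin{equation}\label{eq:group}
\sum_{R,S}|w(R\cap S)|\le2\sum_R\Big|\sum_Sw(R\cap S)\Big|+\sum_S\Big|\sum_Rw(R\cap S)\Big| .
\end{equation}
We bound the total of the first sum on the right over all groups. The second is handled in the same way, with the axes and the histograms exchanged.

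Let $z_{R,\ell}$ be the sum of $w(R\cap S)$ over those $S$ with $R\dashv S$ and $J_S$ of level $\ell$. At most one interval of each level contains $J_R$, so the total in question is $\sum_{R,\ell}|z_{R,\ell}|$. By Cauchy--Schwarz and Khintchine's inequality, there are signs $\eps_0,\dots,\eps_L$ with
\[
\sum_{R,\ell}|z_{R,\ell}|\le\sqrt{L+1}\,\sum_R\Big(\sum_\ell z_{R,\ell}^2\Big)^{1/2}\le\sqrt{2(L+1)}\,\sum_R\Big|\sum_\ell\eps_\ell z_{R,\ell}\Big| .
\]
Let $a_R\in\{0,\pm1\}$ be the sign of $\sum_\ell\eps_\ell z_{R,\ell}$, and let $a'_S=\eps_\ell$ when $J_S$ has level $\ell$. If $a_R\ne0$, then every $S$ that meets $R$ either satisfies $R\dashv S$ or is nested with $R$. Hence $\sum_R|\sum_\ell\eps_\ell z_{R,\ell}|$ differs from the unrestricted sum $\sum_{R,S}a_Ra'_Sw(R\cap S)$ by at most the contribution of the nested pairs. By Fact~\ref{fact:basic}, it is $O(\|w\|_{\A_K})$. With~\eqref{eq:group}, this proves $\|w\|_1=O(\sqrt\lambda)\|w\|_{\A_K}$.\qed

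\subsection{The Lower Bound in the Plane}

We may assume that $\lambda$ is large. Take $T=2$, $n=\Theta(\lambda)$ and the even integer $b$ as in Section~\ref{sec:warmup}, and fix any outcome of the sets $Y_j$. For $1\le i\le n$, divide $[0,1]$ into $b^i$ equal intervals $I$. Let $\psi_I$ be $+1$ on the left half of $I$ and $-1$ on its right half, and let $\xi_i$ be the sum of these $b^i$ functions. Because $b$ is even, all the $\psi_I$, over all $i$, are orthogonal. Put
\[
w(x,y)=\sum_{i=1}^n\xi_i(x)\,\beta_{n-i}(y).
\]
This function has mass zero. By Lemma~\ref{lem:two} with $\xi_0=0$, it is a difference of two functions with $O(nb^n)\le k-2$ pieces. Adding a common constant to both shows that $w$ is a multiple of $h-g$ for some $h,g\in\calH_k$.

For $y\in Y_q\setminus Y_{q+1}$ with $q<n$, we have $\int|w(x,y)|\,dx\ge\ip{w(\cdot,y)}{\xi_{n-q}}=2^q$. These $y$ have measure $2^{-q-1}$, so $\|w\|_1\ge n/2$. Since $w(A\setminus B)=w(A\cap[0,1]^2)-w(A\cap B)$, it remains to show that
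\begin{equation}\label{eq:AB}
|w(A\cap B)|\le3\sqrt n+1\qquad\text{for all }A,B\in\rect_K .
\end{equation}

Fix $i$. The support of the $i$-th term of $w$ splits into $b^{n+1}$ cells $I\times J$, where $|I|=b^{-i}$ and $J$ is a block of generation $n-i+1$. The term has absolute mass $b^{-n-1}$ on each cell. At most $8K$ cells contain, in their interior, a corner of a rectangle of $A$ or $B$. Over all $i$, such cells contribute at most $8nKb^{-n-1}\le1$.

Consider any other cell. Each rectangle that meets its interior spans it horizontally or vertically. Two disjoint rectangles cannot span it in different directions. So on this cell $\one_A$ depends on only one coordinate, and so does $\one_B$. Consequently $\one_{A\cap B}=\varphi(x)\chi(y)$ on the cell, with $\chi\in\{0,1\}$. Here either $\varphi\equiv1$, or there is an $S\in\{A,B,A\cap B\}$ such that $\varphi=\one_S(\cdot,y)$ for almost every $y\in J$. Since $\ip1{\psi_I}=0$ and $\beta_{n-i}(J)=\beta_n(J)$, the cell contributes at most
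\[
\beta_{n-i}(J)\,|\ip\varphi{\psi_I}|\le\sum_{S\in\{A,B,A\cap B\}}\int_J|\ip{\one_S(\cdot,y)}{\psi_I}|\,\beta_n(y)\,dy .
\]
The right-hand side uses the same probability density $\beta_n$ for every $i$. For each $S$ and $y$, Cauchy--Schwarz and Bessel's inequality give
\[
\sum_{i=1}^n\sum_{|I|=b^{-i}}|\ip{\one_S(\cdot,y)}{\psi_I}|\le\Big(\sum_{i,I}|I|\Big)^{1/2}\|\one_S(\cdot,y)\|_2\le\sqrt n .
\]
Summing over all cells proves~\eqref{eq:AB}, and hence $\gap(\calH_k,\A_K)=\Omega(\sqrt\lambda)$.\qed

\subsection{A Dimension-Free Upper Bound}

We use the dyadic decomposition of the triangular projection~\cite{KP70}. Let $w=h-g$ with $h,g\in\calH_k$. Rank the distinct values taken by $h$ or $g$, and write the ranks with $L=\lceil\log_2(2k)\rceil$ bits, most significant first. The set $\{h>g\}$ is the disjoint union of sets $S_1,\dots,S_L$. On $S_\ell$ the two ranks agree before bit $\ell$, and that bit is $1$ for $h$ and $0$ for $g$.

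Fix $\ell$, and give every string of $\ell-1$ bits an independent random sign. For a piece $R$ of $h$, let $a_R$ be the sign of its prefix if its $\ell$-th bit is $1$, and let $a_R=0$ otherwise. For a piece $S$ of $g$, let $a'_S$ be the sign of its prefix if its $\ell$-th bit is $0$, and let $a'_S=0$ otherwise. By Fact~\ref{fact:basic},
\[
w(S_\ell)=\E\sum_{R,S}a_Ra'_S\,w(R\cap S)\le8\|w\|_{\A_k}.
\]
Therefore $\|w\|_1=2w(\{h>g\})\le16L\|w\|_{\A_k}$. This completes the proof of Theorem~\ref{thm:AK}.\qed

\end{document}
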